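# Evaluation complexity bounds for convexly constrained optimization using an arbitrary norm in the criticality measure χ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect on evaluation complexity of the norm that defines the criticality measure $\chi$ is considered for smooth nonconvex optimization over a convex set. The bound of Cartis, Gould and Toint for methods of order $p$ is $O(\kappa_1^{(p+1)/p}\epsilon^{-(p+1)/p})$, where $\kappa_1$ is the Euclidean radius of the unit ball of this norm. It is shown that $O(\kappa_2\kappa_3^{1/p}\epsilon^{-(p+1)/p})$ evaluations suffice, up to a power of $\log(2\kappa_1/\kappa_3)$. Here $\kappa_2$ and $\kappa_3$ are the radii that remain once the longest direction, and then the next longest, have been projected out. This holds for every norm and every closed convex set, with constants independent of the dimension. It is also shown that, for all values of $\kappa_1\ge\kappa_2\ge\kappa_3$, the new bound is optimal in high dimension up to such logarithmic factors, even among randomized algorithms. Some logarithmic dependence on $\kappa_1$ is unavoidable.

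## 1 Introduction

In [6], Cartis, Gould and Toint extended the regularization method of [3] to the minimization of a smooth function $f$ over a closed convex set $\mathcal F$. They measured criticality by

$$\chi_f(x)=\max\{-\langle\nabla f(x),d\rangle \;:\; x+d\in\mathcal F,\ \|d\|_\chi\le 1\},\tag{1.1}$$

where $\|\cdot\|_\chi$ is any norm, while smoothness is measured in the Euclidean norm $\|\cdot\|$. Their method reaches $\chi_f(x)\le\epsilon$ in $O(\kappa_1^{(p+1)/p}\epsilon^{-(p+1)/p})$ evaluations, where $\kappa_1$ (their $\kappa_n$) is the least constant such that $\|d\|\le\kappa_1\|d\|_\chi$ for all $d$.

The exponent of $\epsilon$ was later shown to be optimal [5, 7]. The factor $\kappa_1^{(p+1)/p}$ does not seem to have been questioned, although it can dominate the bound. The choice of norm says which components of the gradient must be small, and the factor charges for all of them at the rate of the most demanding one. Gratton and Toint [10] avoid norm-equivalence constants by assuming smoothness in the new norm, which changes the class of problems.

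A separate line of work, begun by Vavasis [14], treats low dimensions by trapping descent paths between walls on which $f$ is sampled. It gives $O(\log(1/\epsilon))$ evaluations on the line [8] and $O(1/\epsilon)$ in the plane [12], the latter building on [4]. More recently, Zhou, Sugiyama and Suzuki [15] combined trapping with descent under high-order smoothness, and Sun and Bao [13] determined the deterministic second-order complexity on a cube of fixed dimension. These papers treat all directions alike, and their feasible set is a box or the whole space.

The purpose of the present paper is to ask what a given norm in (1.1) really costs. We find that $\kappa_1^{(p+1)/p}$ may be replaced, up to logarithms, by $\kappa_2\kappa_3^{1/p}$, where $\kappa_2$ and $\kappa_3$ are the second and third widths of the unit ball. The most demanding direction is thus almost free, and the second enters only linearly. Section 2 proves this bound for general norms and convex constraints. Section 3 shows that it cannot be improved in terms of these widths, and Section 4 discusses the results. All logarithms are in base 2.

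## 2 Convex constraints and general norms

We consider the problem

$$\min_{x\in\mathcal F}f(x),\qquad \mathcal F\subseteq\mathbb R^n,\quad n\ge3,\tag{2.1}$$

for an integer $p\ge1$, under the following assumptions.

**AS.1** The set $\mathcal F$ is closed and convex, and contains the starting point $x_0$.

**AS.2** The function $f$ is $p$ times continuously differentiable on an open set containing $\mathcal F$. Its $p$-th derivative is Lipschitz continuous on $\mathcal F$, in the Euclidean norm, with constant $L$.

**AS.3** $f(x_0)-f(x)\le\Delta$ for all $x\in\mathcal F$.

An *evaluation* returns $f$ and its derivatives up to order $p$ at one point. As in [6], operations involving only $\mathcal F$ and known models are not counted. If $T_q$ is the Taylor polynomial of degree $p$ of $f$ at $q\in\mathcal F$, then, for $y\in\mathcal F$,

$$|f(y)-T_q(y)|\le L\|y-q\|^{p+1},\qquad \|\nabla f(y)-\nabla T_q(y)\|\le L\|y-q\|^{p}.\tag{2.2}$$

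Let $\mathcal B(x,r)=\{y:\|y-x\|_\chi\le r\}$. We define the *widths* of $\mathcal B(0,1)$ successively.

- Choose a point of $\mathcal B(0,1)$ of largest Euclidean norm and write it as $\kappa_1e_1$, with $\|e_1\|=1$.
- Choose a point of largest Euclidean norm in the orthogonal projection of $\mathcal B(0,1)$ onto $e_1^\perp$ and write it as $\kappa_2e_2$, with $\|e_2\|=1$.
- Let $\kappa_3$ be the largest value of $\|\Pi d\|$ on $\mathcal B(0,1)$, where $\Pi$ is the orthogonal projector onto $\{e_1,e_2\}^\perp$.

Ties are broken arbitrarily. For an ellipsoid, the widths are the three largest semi-axes. In general $\kappa_1\ge\kappa_2\ge\kappa_3>0$ and

$$\|d\|\le\kappa_1\|d\|_\chi,\qquad|\langle e_2,d\rangle|\le\kappa_2\|d\|_\chi,\qquad\|\Pi d\|\le\kappa_3\|d\|_\chi.\tag{2.3}$$

We set $\ell=\lceil\log(2\kappa_1/\kappa_3)\rceil$.

Our algorithm maintains a point $x$ and a slope $\sigma>0$. Its analysis uses the sets

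$$\mathcal S(x,\sigma)=\{y\in\mathcal F: f(y)+\sigma\|y-x\|_\chi\le f(x)\}$$

that underlie Ekeland's principle [9]. By the triangle inequality,

$$x'\in\mathcal S(x,\sigma)\ \text{ and }\ \sigma'\ge\sigma\quad\Longrightarrow\quad\mathcal S(x',\sigma')\subseteq\mathcal S(x,\sigma).\tag{2.4}$$

Each iteration narrows a slab inside a trust region by means of two parallel walls, while $\sigma$ slowly increases. This device is taken from [4, 12], and Taylor models on the walls also appear in [13]. Here all walls are orthogonal to $e_1$, and they are sampled along $e_2$ only, on a mesh that becomes finer near $x$. This keeps both $n$ and any power of $\kappa_1$ out of the cost.

Given an estimate $M$ of $L$, define, for $j\ge0$,

$$r_0=\left(\frac{\epsilon}{400\,\ell M(6\kappa_3)^{p+1}}\right)^{1/p},\quad r_j=2^{-j}r_0,\quad\delta_j=6\kappa_3r_02^{-3j/4},\quad\theta_j=\frac{2M\delta_j^{p+1}}{r_{j+1}}.\tag{2.5}$$

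> **Algorithm 2.1: Slab trapping with $p$-th order models for convex constraints (ST$p$CC)**
>
> The point $x_0$, an estimate $M_0>0$ and $\epsilon>0$ are given. Evaluate at $x_0$. For $k=0,1,\dots$, do:
>
> 1. Use $M=M_k$ in (2.5). Set $x=x_k$ and $\sigma=\epsilon/4$. Let $\mathcal I$ be the closed interval of length $\kappa_1r_0$ centred at $\langle e_1,x_k\rangle$. For $\mathcal J\subseteq\mathbb R$, write
> $$\mathcal C(\mathcal J)=\{y\in\mathcal F\cap\mathcal B(x_k,r_0/2):\langle e_1,y\rangle\in\mathcal J\}.$$
> 2. Repeat the following $6\ell$ times. Let $t_1<t_2$ trisect $\mathcal I$, and call LOCATE$(\mathcal C(\{t_1,t_2\}),6\ell)$. If $\langle e_1,x\rangle\le(t_1+t_2)/2$, make $t_2$ the right end of $\mathcal I$. Otherwise make $t_1$ its left end.
> 3. Call LOCATE$(\mathcal C(\mathcal I),2\ell)$.
> 4. If $f(x)\le f(x_k)-\epsilon r_0/16$, set $x_{k+1}=x$ and $M_{k+1}=M_k$, and start the next iteration [successful iteration].
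> 5. If some $y\in\mathcal F\cap\mathcal B(x,r_{2\ell})$ satisfies $\chi_{T_x}(y)\le3\epsilon/4$, evaluate at one such point, and terminate there if $\chi_f(y)\le\epsilon$. Failing termination, set $x_{k+1}=x_k$ and $M_{k+1}=2M_k$ [unsuccessful iteration].
>
> **LOCATE$(\mathcal W,J)$.** For $j=0,\dots,J-1$, do:
>
> (a) Let $\mathcal D=\mathcal W\cap\mathcal B(x,r_j)$. Partition $\mathcal D$ according to $\langle e_2,y\rangle$, using $\lceil4\kappa_2r_j/\delta_j\rceil$ intervals of length at most $\delta_j/2$. When called from Step 2, also separate the two walls $\mathcal C(\{t_1\})$ and $\mathcal C(\{t_2\})$. Let $\mathcal Y$ contain one point of each nonempty part, and evaluate on $\mathcal Y$.
>
> (b) Let $U(y)=\min_{q\in\mathcal Y}\,[T_q(y)+M\|y-q\|^{p+1}]$ and
> $$\mathcal A=\{y\in\mathcal D:U(y)+\sigma\|y-x\|_\chi\le f(x)\}.$$
> If $\mathcal A\neq\emptyset$, replace $x$ by a minimizer of $U$ on $\mathcal A$ and evaluate there.
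>
> (c) Replace $\sigma$ by $\sigma+\theta_j$.

The partition in (a) exists by (2.3), and the minimizer in (b) exists by compactness. Note that $x$ always belongs to $\mathcal C(\mathcal I)$. We begin with three properties that hold whatever the value of $M$.

**Lemma 2.1.** *In every iteration:*

*(i) each point of $\mathcal D$ in (a) lies within Euclidean distance $\delta_j$ of $\mathcal Y$;*

*(ii) $\sigma\le\epsilon/2$;*

*(iii) at most $127\,\ell\,(\kappa_2/\kappa_3+\ell)$ evaluations are made.*

**Proof.** At Step 3 the length of $\mathcal I$ is

$$\kappa_1r_0(2/3)^{6\ell}\le\kappa_1r_08^{-\ell}\le\kappa_3r_{2\ell}.$$

Hence two points in the same part of $\mathcal D$ differ by at most $\kappa_3r_j$ along $e_1$, and not at all in Step 2. They differ by at most $\delta_j/2$ along $e_2$ and, by (2.3), by at most $2\kappa_3r_j$ in the remaining directions. Since $\delta_j\ge6\kappa_3r_j$, (i) follows.

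From (2.5),

$$\theta_j=\frac{\epsilon}{100\ell}\,2^{-j(3p-1)/4}\le\frac{\epsilon}{100\ell}\,2^{-j/2}.$$

There are at most $7\ell$ calls to LOCATE, and $\sum_j2^{-j/2}<3.5$. So $\sigma$ increases by less than $\epsilon/4$, which gives (ii).

Pass $j$ of a call makes at most $2\lceil\frac23(\kappa_2/\kappa_3)2^{-j/4}\rceil+1$ evaluations. A call therefore makes at most $9\kappa_2/\kappa_3+18\ell$. Multiplying by $7\ell$ and adding one for Step 5 gives (iii). □

We next show that LOCATE confines the part of $\mathcal S(x,\sigma)$ that lies in $\mathcal W$ to a small neighbourhood of $x$.

**Lemma 2.2.** *Suppose that AS.1 and AS.2 hold and that $M\ge L$. Then the sets $\mathcal S(x,\sigma)$ are nested and decreasing during the iteration. On return from LOCATE$(\mathcal W,J)$,*

$$\mathcal S(x,\sigma)\cap\mathcal W\subseteq\mathcal B(x,r_J).$$

**Proof.** Consider pass $j$, and let $(x,\sigma)$ and $(x',\sigma')$ be the pairs before and after it. By (2.2) and Lemma 2.1(i),

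$$f\le U\le f+\theta_jr_{j+1}\quad\text{on }\mathcal D.\tag{2.6}$$

The first inequality gives $x'\in\mathcal S(x,\sigma)$, and nestedness follows from (2.4).

Assume that $\mathcal S(x,\sigma)\cap\mathcal W\subseteq\mathcal B(x,r_j)$. This is true for $j=0$, because $x$ and $\mathcal W$ lie in $\mathcal B(x_k,r_0/2)$. Let $y\in\mathcal S(x',\sigma')\cap\mathcal W$, so that $y\in\mathcal D$ by nestedness, and suppose that $\|y-x'\|_\chi>r_{j+1}$. Then (2.6) gives

$$U(y)+\sigma\|y-x'\|_\chi\le f(x')+\theta_jr_{j+1}-\theta_j\|y-x'\|_\chi<f(x').$$

Therefore

$$U(y)+\sigma\|y-x\|_\chi<f(x')+\sigma\|x'-x\|_\chi\le f(x),$$

and so $y\in\mathcal A$. Thus $\mathcal A$ is nonempty and $x'$ minimizes $U$ on it. This contradicts $U(y)<f(x')\le U(x')$, and the result follows by induction on $j$. □

This allows us to rule out unsuccessful iterations once $M_k$ is large enough.

**Lemma 2.3.** *Suppose that AS.1 and AS.2 hold and that $M_k\ge L$. Then either iteration $k$ is successful or the algorithm terminates in it.*

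**Proof.** Suppose that Step 2 makes $t$ an end of $\mathcal I$. Then $|t-\langle e_1,x\rangle|$ is at least one sixth of the previous length of $\mathcal I$. By (2.3), every $y\in\mathcal C(\{t\})$ satisfies

$$\|y-x\|_\chi\ge\tfrac16(2/3)^{6\ell-1}r_0>r_{6\ell}.$$

By Lemma 2.2, $\mathcal S(x,\sigma)$ is disjoint from this wall, and remains so for the rest of the iteration.

Now take $x$, $\sigma$ and $\mathcal I$ as they are after Step 3. Let $x_*$ minimize $f(y)+\sigma\|y-x\|_\chi$ over the compact set $\mathcal C(\mathcal I)$. Since $x\in\mathcal C(\mathcal I)$, we have $x_*\in\mathcal S(x,\sigma)$. Hence $x_*$ lies on none of the walls just considered, and Lemma 2.2 gives

$$\|x_*-x\|_\chi\le r_{2\ell}\le r_0/4.$$

If $\|x_*-x_k\|_\chi=r_0/2$, then $\|x-x_k\|_\chi\ge r_0/4$. As $x\in\mathcal S(x_k,\epsilon/4)$, the iteration is successful.

Otherwise $x_*$ is interior to $\mathcal B(x_k,r_0/2)$ and $\langle e_1,x_*\rangle$ is interior to $\mathcal I$. If $x_*+d\in\mathcal F$ and $\|d\|_\chi\le1$, then $x_*+td\in\mathcal C(\mathcal I)$ for small $t>0$. Minimality gives $f(x_*+td)\ge f(x_*)-\sigma t$, and therefore $\chi_f(x_*)\le\sigma\le\epsilon/2$.

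For $y\in\mathcal F\cap\mathcal B(x,r_{2\ell})$, we obtain from (1.1), (2.2), (2.3) and $r_{2\ell}\le(\kappa_3/\kappa_1)^2r_0$ that

$$|\chi_f(y)-\chi_{T_x}(y)|\le\kappa_1L(\kappa_1r_{2\ell})^p\le M\kappa_3^{p+1}r_0^p\le\epsilon/4.$$

So, if Step 5 is reached, $x_*$ is a candidate there, and every candidate satisfies $\chi_f(y)\le\epsilon$. □

The complexity bound is obtained by counting the two kinds of iteration.

**Theorem 2.4.** *Suppose that AS.1–AS.3 hold, and let $M_{\max}=\max[M_0,2L]$. Then the ST$p$CC algorithm finds $y\in\mathcal F$ with $\chi_f(y)\le\epsilon$ in at most*

$$C\,\ell\left(\frac{\kappa_2}{\kappa_3}+\ell\right)\left[\Delta\,(\ell M_{\max})^{1/p}\left(\frac{\kappa_3}{\epsilon}\right)^{\frac{p+1}{p}}+\log\frac{2M_{\max}}{M_0}\right]\tag{2.7}$$

*evaluations, where $C$ is an absolute constant.*

**Proof.** By Lemma 2.3, $M_k\le M_{\max}$ for all $k$, and at most $\log(M_{\max}/M_0)$ iterations are unsuccessful. A successful iteration decreases $f$ by at least $\epsilon r_0/16$. By (2.5) and AS.3, there are at most

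$$16\Delta(400\ell M_{\max})^{1/p}(6\kappa_3/\epsilon)^{(p+1)/p}$$

of them. We add the final iteration and apply Lemma 2.1(iii). □

For $M_0=L$, the leading term of (2.7) is of order

$$\ell^{\frac{p+1}{p}}\,(\kappa_2+\ell\kappa_3)\,\kappa_3^{1/p}\,L^{1/p}\Delta\,\epsilon^{-\frac{p+1}{p}}.$$

The part that depends on the norm never exceeds $\kappa_1^{(p+1)/p}$ by more than a constant depending on $p$. Its ratio to $\kappa_1^{(p+1)/p}$ tends to zero as $\kappa_1/\kappa_3$ grows.

## 3 A lower bound for the unconstrained case

We now take $\mathcal F=\mathbb R^n$ and $x_0=0$, and allow an evaluation to return derivatives of all orders. The hard functions force an algorithm to solve a long sequence of planar search problems. All of them are posed in the same two variables, and each is reached through a hidden direction that the previous one reveals.

The planar problem is a trench along a monotone path, as in [14, 4]. The hidden directions follow [5]. The new point is to couple the two so that their costs multiply. This must be done without enlarging the Lipschitz constant, and without creating critical points at the very tight tolerances imposed in the plane.

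Let $0<\mu_1\le\mu_2\le1/100$. We fix four $C^\infty$ functions of one variable, each affine on both sides of a bounded interval.

- $a$ equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$, with $0\le a'\le2$. Moreover $a'\ge1/2$ wherever $1/20\le a\le19/20$.
- $b$ is nondecreasing with values in $[0,1]$, and $b'\ge1/4$ on $[-2,1]$.
- $D$ has values in $[1,19]$, with $0\le D'\le3$ and $D(t)=3t+7$ on $[-1,3]$.
- $\omega$ is convex, and $\omega(t)=|t|$ for $|t|\ge1$.

Below, $c$ and $C$ are positive absolute constants, and $C_k$ depends only on $k$.

A *path* is a map $P:\mathbb R\to\mathbb R^2$ with nondecreasing components, such that $P_1(t)+P_2(t)=t$ for all $t$ and $P(t)=(t/2,t/2)$ for $t\le0$. Let $\widetilde P_1$ be the convolution of $P_1$ with a fixed smooth probability density supported on $[-1,1]$. Then $0\le\widetilde P_1'\le1$ and $|\widetilde P_1-P_1|\le1$. For $w\in\mathbb R^2$, we write $t=w_1+w_2$ and define

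$$\eta(w)=w_1-\widetilde P_1(t),\qquad\psi(w)=1-a(|\eta(w)|-1),\qquad\nu(w)=\mu_1w_1+\mu_2w_2,$$

$$G(w)=\psi(w)D(\nu(w)),\qquad h(w)=\mu_1\omega(w_1)+\mu_2\omega(w_2).$$

The function $G$ is smooth and nonnegative, and $\|\nabla^kG\|\le C_k$ for all $k\ge0$. Noting that $w_2-P_2(t)=-(w_1-P_1(t))$, we obtain three facts from the definitions.

**(G1)** If $|w_1-P_1(t)|>4$, then $G=0$ near $w$.

**(G2)** If two paths agree on $(-\infty,s]$ and $t<s-1$, then their functions $G$ agree near $w$.

**(G3)** If $G(w)\ge10$, then $|w_1-P_1(t)|\le4$ and $\nu(w)\ge1$, so that $\nu(P(t))>3/4$.

We first show that the trench has no approximate critical point until it becomes deep.

**Lemma 3.1.** *Suppose that $G(w)\le12$ and $\lambda\in[1,2]$, and let $V=\nabla h(w)-\lambda\nabla G(w)$. Then $|V_i|\ge\mu_i/2$ for some $i\in\{1,2\}$.*

**Proof.** We have

$$V_i=\mu_i\big(\omega'(w_i)-\lambda\psi D'\big)-\lambda D\,\partial_i\psi.$$

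Also $\partial_1\eta\ge0\ge\partial_2\eta$ and $\partial_1\eta-\partial_2\eta=1$. We distinguish three cases.

Assume first that $\psi<1/20$, so that $|\eta|>2$. If $\eta>2$, then $\partial_1\psi\le0\le\partial_2\psi$, $w_1>P_1(t)+1$ and $w_2<P_2(t)-1$. Hence $w_1>1$ if $t\ge0$, and $w_2<-1$ if $t<0$. The case $\eta<-2$ is symmetric. There is thus an index $i$ with $|w_i|>1$ and $w_i\partial_i\psi\le0$. For this index,

$$\operatorname{sign}(w_i)V_i\ge\mu_i(1-6/20)\ge\mu_i/2.$$

Assume next that $1/20\le\psi\le19/20$. Then $|\partial_1\psi-\partial_2\psi|\ge1/2$, and so

$$|V_1-V_2|\ge\tfrac12-7(\mu_1+\mu_2)\ge\mu_1+\mu_2.$$

Hence $|V_i|\ge\mu_i$ for some $i$.

Assume finally that $\psi>19/20$. Then $D<16$, so $\nu<3$. Choose $i$ with $\partial_i\psi\ge0$. If $\nu\ge-1$, then $D'=3$ and $V_i\le-\mu_i$. If $\nu<-1$, then some coordinate of $w$ is below $-50$. Each coordinate of $w$ is within 4 of that of $P(t)$, so $t<0$ and both coordinates of $w$ are below $-1$. Again $V_i\le-\mu_i$. □

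The next result says that the deep part of the trench is hard to find. Its proof uses a random path of the kind introduced by Häggström and Mossel [11], together with the tail-resampling idea of Aaronson [1]. Unpredictable paths were first used for stationary points in [4].

**Lemma 3.2.** *There is a distribution on paths with the following property. Any deterministic search that evaluates $G$ and its derivatives has probability at most $1/4$ of evaluating at a point where $G\ge10$ in fewer than*

$$Q=c\left(\frac{1}{\mu_2\log^2(1/\mu_2)}+\log\frac1{\mu_1}\right)\tag{3.1}$$

*evaluations.*

**Proof.** It suffices to give one distribution for each of the two terms. Consider a search that makes $q$ evaluations, and say that it *wins* if $G\ge10$ at one of them.

*First term.* Let $N=2^K$ be the largest power of two not exceeding $1/(2\mu_2)$. Attach an independent variable $u_{k,i}$, uniform on $[0,1]$, to each dyadic interval $[i2^k,(i+1)2^k)$ with $0\le k\le K$ and $i\ge0$. For $t>0$, set

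$$P_1'(t)=\frac1{K+1}\sum_{k=0}^Ku_{k,\lfloor t/2^k\rfloor}.$$

Draw $s$ uniformly from $\{0,\dots,N-1\}$. Obtain a second path $\bar P$ by resampling the variables whose intervals lie in $[s,\infty)$. Given $s$, the two paths are exchangeable, and they agree up to $s$.

Say that $w$ *touches* $P$ if $t\ge s-1$ and $|w_1-P_1(t)|\le4$, and likewise for $\bar P$. By (G1) and (G2), a point that touches neither path receives the same answer for both. By (G3), a winning point for $P$ has $t>3/(4\mu_2)>N$ and touches $P$.

So, if the search wins on $P$, the two runs coincide up to and including the first point that touches either path. Then either the run on $P$ touches $\bar P$, or the run on $\bar P$ touches $P$. These two events have the same probability.

Condition on the original variables. This fixes the run on $P$ and leaves $s$ uniform. Let $w$ be a point of this run. If $t-s\ge2$, then $[s,t]$ contains one of the dyadic intervals, of length $2^k\ge\min[(t-s)/4,N]$. Its resampled variable contributes to $\bar P_1(t)$ an independent term that is uniform on an interval of length $2^k/(K+1)$. Given $s$, the probability that $w$ touches $\bar P$ is therefore at most

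$$8(K+1)\left(\frac4{t-s}+\frac1N\right).$$

It is zero if $t-s<-1$, and only three values of $s$ remain. Averaging over $s$ bounds it by $CK^2/N$. The search thus wins with probability at most $2CqK^2/N$, which gives the first term.

*Second term.* Let $P_1(t)=\min[t,\gamma]$ for $t\ge0$, where $\gamma$ is uniform on the integers in $[0,1/(2\mu_1)]$. If $\gamma<w_1-5$, then $G=0$ near $w$ by (G1).

If $\gamma>w_1+5$, then the answer at $w$ is the same as for $\gamma=\infty$. This follows from (G2) when $t<\gamma-1$, and from (G1) otherwise. Such a point does not win, by (G3), since $\nu(P(t))\le1/2$ for $t<\gamma-1$.

A win thus requires a point with $|w_1-\gamma|\le5$. Until one is found, each evaluation has two possible answers. The first such point is therefore one of fewer than $2^q$ points fixed in advance. The probability of a win is at most $22\mu_12^q$, which gives the second term. □

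We now link $m\ge1$ trenches $G_1,\dots,G_m$. Let $\xi_1,\dots,\xi_m$ be orthonormal vectors in a Euclidean space $Z$. For $z\in Z$, set

$$\zeta_j=\langle\xi_j,z\rangle,\qquad\alpha_0=1,\qquad\alpha_j=a(\zeta_j),\qquad\pi_j=\alpha_{j-1}(1-\alpha_j),\qquad R=\sum_{j=1}^m\pi_j,$$

$$E_j=G_j(w)+a\big(\tfrac12G_j(w)-4\big)\,b(\zeta_j).$$

The weight $\pi_j$ switches on trench $j$, and $E_j$ involves $\xi_j$ only where $G_j>10$.

Let $\phi$ be smooth and nondecreasing, zero on $(-\infty,1/2]$ and constant on $[3,\infty)$, with $\phi'\ge K_0$ on $[1,2]$. Let $\rho=K_1\sqrt m$. The absolute constants $K_0,K_1\ge1$ are chosen below. Define

$$\Phi=\sum_{j=1}^m\phi(\zeta_j)+\sum_{j=2}^m\alpha_jb(\zeta_{j-1})+(1-a(R))\sum_{j=1}^m\pi_jE_j,\tag{3.2}$$

$$F(w,z)=h(w)+\frac{\|z\|^2}{32}-\Theta(z)\,\Phi,\qquad\Theta(z)=1-a(\|z\|^2/\rho^2).\tag{3.3}$$

The factor $1-a(R)$ prevents many trenches from acting on $w$ at the same time.

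**Lemma 3.3.** *The constants $K_0$ and $K_1$ can be chosen so that:*

*(i) $F(0)-\inf F\le Cm$ and $\|\nabla^{p+1}F\|\le C_p$;*

*(ii) if $\|z\|\ge\rho$ or $\zeta_m<1$, then either $\|\nabla_zF\|\ge1/8$ or $|\partial_{w_i}F|\ge\mu_i/2$ for some $i$.*

**Proof.** By polarization, it suffices to bound derivatives along a unit vector $v$ in the variables $(w,\zeta)$. Let $v^{(j)}$ collect its components on $\zeta_{j-1}$ and $\zeta_j$, so that $\sum_j\|v^{(j)}\|^2\le2$.

Each $\pi_j$ is nonnegative with bounded Hessian, and hence $\|\nabla\pi_j\|\le C\sqrt{\pi_j}$. At points where $R\le2$, we deduce that

$$\sum_j|\nabla^k\pi_j[v]^k|\le C_k\qquad(k\ge0).$$

For $k=0$ this is the condition on $R$. For $k=1$ it follows from the Cauchy–Schwarz inequality, and for $k\ge2$ from $\sum_j\|v^{(j)}\|^k\le2$.

The $E_j$ and their derivatives are uniformly bounded, and the last term of (3.2) vanishes where $R\ge2$. By the product and chain rules, the $k$-th derivative of this term is bounded by $C_k$ for every $k\ge0$. We choose $K_0$ so that $K_0-1$ bounds its gradient.

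Each summand in the first two sums of (3.2) involves at most two consecutive $\zeta_j$. Altogether,

$$0\le\Phi\le Cm,\qquad\|\nabla\Phi\|\le C\sqrt m,\qquad\|\nabla^k\Phi\|\le C_k\quad(k\ge2).$$

Since $\|\nabla^k\Theta\|\le C_k\rho^{-k}$ and $\rho\ge\sqrt m$, (i) follows. We also obtain $\|\nabla(\Theta\Phi)\|\le C\sqrt m$, with $C$ independent of $K_1$. We may therefore choose $K_1$ so that $\|\nabla_zF\|\ge1$ whenever $\|z\|\ge\rho$.

To prove (ii), suppose now that $\|z\|<\rho$, $\zeta_m<1$ and $\|\nabla_zF\|<1/8$. Then

$$\partial_{\zeta_j}\Phi<\frac18+\frac{\zeta_j}{16}\qquad(j=1,\dots,m).\tag{3.4}$$

If $\zeta_j\in[1,2]$, the choice of $K_0$ gives $\partial_{\zeta_j}\Phi\ge1$, contradicting (3.4). So every $\alpha_j$ is locally constant and equal to 0 or 1. With $\alpha_{m+1}=0$, it follows that

$$\partial_{\zeta_j}\Phi=\phi'(\zeta_j)+\Big[\alpha_{j+1}+(1-a(R))\,\pi_j\,a\big(\tfrac12G_j-4\big)\Big]b'(\zeta_j)\ge0.$$

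If $\alpha_j=0$, then $\zeta_j<1$, and (3.4) gives $\zeta_j>-2$ and $\partial_{\zeta_j}\Phi<1/4\le b'(\zeta_j)$. The bracket is then less than one, and in particular $\alpha_{j+1}=0$.

Since $\alpha_0=1$ and $\alpha_m=0$, exactly one index $j$ has $\pi_j=1$. Thus $R=1$, and the bound on the bracket gives $G_j(w)<12$. Finally,

$$\nabla_wF=\nabla h-\lambda\nabla G_j,\qquad\lambda=1+\tfrac12a'\big(\tfrac12G_j-4\big)b(\zeta_j)\in[1,2],$$

and Lemma 3.1 applies. □

It remains to choose the trenches and directions at random and to rescale. An algorithm's output is counted as one of its evaluation points.

**Theorem 3.4.** *There are constants $c_p,C_p>0$, depending only on $p$, with the following property. Let $\|\cdot\|_\chi$ be any norm on $\mathbb R^n$. Let $Z$ be a subspace orthogonal to $e_1$ and $e_2$, and let $\beta>0$ satisfy $\beta\|d\|_\chi\le\|d\|$ on $Z$. Suppose that*

$$\tau:=\Delta L^{1/p}(\beta/\epsilon)^{\frac{p+1}{p}}\ge C_p\quad\text{and}\quad\dim Z\ge C_p\,\tau\log(\tau\kappa_1/\beta).$$

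*Then, for every algorithm, possibly randomized, there is a $C^\infty$ function $f$ satisfying AS.2 and AS.3 on $\mathbb R^n$ such that, with probability at least $1/2$, $\chi_f>\epsilon$ at each of the first*

$$c_p\,\tau\left(\frac{\kappa_2/\beta}{\log^2(2\kappa_2/\beta)}+\log\frac{2\kappa_1}{\beta}\right)\tag{3.5}$$

*evaluation points.*

**Proof.** By (2.3), $\beta\le\kappa_3$, so we may take $\mu_i=\beta/(100\kappa_i)$. Let $w_i=\langle e_i,x\rangle$, let $z$ be the orthogonal projection of $x$ onto $Z$, and regard $F$ as a function of $x$. Let $A_p$ be the bound on $\|\nabla^{p+1}F\|$ in Lemma 3.3(i), and set

$$f(x)=\frac{L\delta^{p+1}}{A_p}F(x/\delta),\qquad\delta^p=\frac{800A_p\epsilon}{L\beta}.$$

Then AS.2 holds. By Lemma 3.3(i), AS.3 holds for $m=\lfloor c_p'\tau\rfloor$ with a suitable $c'_p>0$, and $m\ge1$ if $C_p$ is large.

The ball $\mathcal B(0,1)$ contains $\pm\kappa_1e_1$ and the Euclidean ball of radius $\beta$ in $Z$. It also contains a point $\kappa_2e_2+te_1$ with $|t|\le\kappa_1$, and hence $\pm\kappa_2e_2/2$. So, whenever $x/\delta$ satisfies the hypothesis of Lemma 3.3(ii),

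$$\chi_f(x)\ge\frac{L\delta^p}{A_p}\min\left[\frac{\kappa_1\mu_1}2,\frac{\kappa_2\mu_2}4,\frac\beta8\right]=2\epsilon.\tag{3.6}$$

We may now work with $F$. Draw the $m$ paths independently from the distribution of Lemma 3.2. Independently, draw $\xi_1,\dots,\xi_m$ as a uniformly random orthonormal system in $Z$. Fix the algorithm's own random choices, and let it repeat its output forever if it stops.

Let $F_j$ be obtained from $F$ by replacing $\alpha_i$ and $\phi(\zeta_i)$ by zero for all $i\ge j$. Consider a simulated run in stages $j=1,\dots,m$. In stage $j$, evaluations are answered using $F_j$. The stage ends with the first evaluation at which $G_j(w)\ge10$.

The function $F_j$ involves only $\xi_1,\dots,\xi_j$ and $G_1,\dots,G_j$. Near a point where $G_j(w)<10$, it does not involve $\xi_j$, and its derivatives depend on $G_j$ only through those of $G_j$ at $w$. This has two consequences.

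First, given the directions and the earlier trenches, stage $j$ is a search of the type in Lemma 3.2. It therefore ends in fewer than $Q$ evaluations with probability at most $1/4$. By Markov's inequality, with probability at least $2/3$, fewer than $3m/4$ stages are that short. In that event the simulated run lasts for at least $N_*=\lfloor mQ/4\rfloor$ evaluations.

Second, every point of stage $j$, including the last, is determined by the trenches and $\xi_1,\dots,\xi_{j-1}$. Given these, each $\xi_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $\dim Z-m$. A uniform unit vector in dimension $k$ has component at least $t>0$ along a given unit vector with probability at most $e^{-kt^2/2}$ [2, Lemma 2.2]. If $\|z\|\le\sqrt2\rho$, the probability that $\zeta_i\ge1/2$ is thus at most

$$\exp\big(-(\dim Z-m)/(16K_1^2m)\big).$$

Since $Q\le C\kappa_1/\beta$, the assumption on $\dim Z$ makes this at most $1/(8mN_*)$ when $C_p$ is large. (If $N_*=0$, there is nothing to prove.)

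With probability at least $2/3-1/8>1/2$, each of the first $N_*$ simulated points therefore has either $\|z\|>\sqrt2\rho$ or $\zeta_i<1/2$ for all $i\ge j$, where $j$ is its stage. In both cases $F=F_j$ near the point, so the simulated run is the true run. In both cases (3.6) also holds.

By (3.1), $mQ/4$ is at least (3.5) for a suitable $c_p$. Averaging over the algorithm's random choices yields one function $f$ with the stated property. □

The two theorems match for norms with arbitrarily prescribed widths.

**Corollary 3.5.** *Let $\kappa_1\ge\kappa_2\ge\kappa_3>0$, and suppose that $\Delta L^{1/p}(\kappa_3/\epsilon)^{(p+1)/p}\ge C_p$. Consider the worst case over all dimensions, all norms with these widths and all problems satisfying AS.1–AS.3. Let $\mathcal N$ be the optimal number of evaluations needed to obtain $\chi_f\le\epsilon$, either deterministically or with probability $2/3$. Then, for constants depending only on $p$,*

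$$\frac{c_p}{\ell^{2}}\ \le\ \frac{\mathcal N}{\kappa_2\,\kappa_3^{1/p}\,L^{1/p}\Delta\,\epsilon^{-(p+1)/p}}\ \le\ C_p\,\ell^{2+1/p}.$$

*For fixed $\kappa_2$, $\kappa_3$, $L$, $\Delta$ and $\epsilon$, the number $\mathcal N$ grows at least like $\log\kappa_1$.*

**Proof.** The upper bound is Theorem 2.4 with $M_0=L$. For the lower bounds, take $n$ large and

$$\|d\|_\chi=\frac{|d_1|}{\kappa_1}+\frac{|d_2|}{\kappa_2}+\frac{\|(d_3,\dots,d_n)\|}{\kappa_3}.\tag{3.7}$$

This norm has the given widths. Theorem 3.4 applies with $\beta=\kappa_3$ and $Z$ spanned by the last $n-2$ coordinate vectors. □

## 4 Discussion

We have shown that the norm in (1.1) affects evaluation complexity through $\kappa_2\kappa_3^{1/p}$, up to logarithms, and that no better bound in terms of the first three widths is possible in high dimension. The upper bound holds on every closed convex set and needs no knowledge of $L$ or $\Delta$. The lower bound needs no constraints.

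The norm (3.7) gives a concrete reading. Suppose that, for tolerances $\epsilon_1\le\epsilon_2\le\epsilon_3$, we require

$$|\partial_1f|\le\epsilon_1,\qquad|\partial_2f|\le\epsilon_2,\qquad\|(\partial_3f,\dots,\partial_nf)\|\le\epsilon_3.$$

The bound of [6] is $O(\epsilon_1^{-(p+1)/p})$, whereas the optimal cost is $\epsilon_2^{-1}\epsilon_3^{-1/p}$, up to powers of $\log(2\epsilon_3/\epsilon_1)$. For $p=2$ and tolerances $(\epsilon^{10},\epsilon^2,\epsilon)$, the exponent of $1/\epsilon$ falls from $15$ to $5/2$. Taking $\epsilon_1=\epsilon_2=\epsilon_3$ shows that the usual rate cannot be improved when all tolerances agree.

The gain requires a different algorithm, and not merely a sharper analysis. If $\mathcal F=\mathbb R^n$ and $f(x)=\varphi(\langle e_1,x\rangle)$, then $\chi_f=\kappa_1|\varphi'|$. The univariate worst-case examples of [7] then show that the factor $\kappa_1^{(p+1)/p}$ is really incurred by regularization. For $p=1$, the same embedding and the lower bound of [8] show that $\kappa_1^2$ is unavoidable for deterministic methods that do not use function values.

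The results have limitations. The ST$p$CC algorithm needs $e_1$, $e_2$ and the widths, although any orthonormal pair and ordered constants satisfying (2.3) will do. Its subproblems are global and nonconvex, and thus harder than those of [6], so Theorem 2.4 concerns evaluations only. We also assume smoothness on all of $\mathcal F$, because the sample points need not lie in the initial level set. The exact power of $\ell$ remains undetermined.

Finally, Theorem 3.4 matches Theorem 2.4 only when many directions are about as wide as the third. We have not decided whether further widths can reduce the cost for a norm whose widths keep decaying. That question contains the Euclidean problem in small fixed dimension, on which progress is recent [13, 16].
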